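# Counting Topics by Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many topics Latent Dirichlet Allocation (LDA) selects by marginal likelihood when the corpus has exactly $K$ topics but the Dirichlet priors are wrong. The topic proportions and word weights may follow any laws of finite entropy. For $M$ documents of length $N$ over $V$ words, let $n=MN/(M+V)$, and let $M,V,n\to\infty$. We prove that the posterior of the number of topics concentrates on the minimizers over $k\ge K$ of
$$k+\frac{2M}{V\log n}A_k+\frac{2V}{M\log n}B_k ,$$
whenever the two ratios have finite limits. The constants $A_k$ and $B_k$ are relative entropies that extend the minimum volume objective to surplus topics. LDA therefore counts correctly while $M/V$ stays in a window extending from order $1/\log n$ to order $\log n$, and we identify both edges exactly. Beyond either edge it overcounts with probability tending to one. This can happen even with learned hyperparameters, and the selected number can diverge.

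## 1 Introduction

The LDA model of Blei et al. (2003) and Pritchard et al. (2000) describes each document as a mixture of a few topics, and every application must decide how many. The Bayesian answer is to compare marginal likelihoods, also called evidences (Pritchard et al., 2000; Griffiths and Steyvers, 2004; Taddy, 2012). Its reliability has long been questioned. In the simulations of Evanno et al. (2005), for example, the estimated evidence often failed to peak at the true number.

Much of the theory of LDA keeps the vocabulary fixed and studies estimation of the topics (Tang et al., 2014; Nguyen, 2015; Do et al., 2025; Nguyen and Ho, 2026). Their number can be estimated by non-Bayesian methods, for instance through anchor words (Bing et al., 2020). For the evidence itself, two lines of work suggest opposite answers.

Singular learning theory fixes the dimensions of the data matrix and lets the counts grow (Aoyagi and Watanabe, 2005; Hayashi, 2021; Hayashi et al., 2026). There, surplus components pay a logarithmic penalty, and the shape of a positive bounded prior affects only the remainder. For finite mixtures, in contrast, misspecified components drive the selected number to infinity (Cai et al., 2021). Neither analysis covers a corpus whose size, vocabulary and document length grow together.

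A geometric view connects the two. Following Nascimento and Bioucas-Dias (2012), Jang and Hero (2019) argued that the LDA likelihood charges every document the logarithm of the volume of the topic simplex. Chen et al. (2023) developed this into a finite-sample theory for a fixed vocabulary and known $K$. Jang and Hero closed by proposing that $K$ be estimated as well. We show that a surplus topic can lower the charge per document, and we compute what the evidence demands in return.

### 1.1 Contribution

We find the limit of the posterior of the number of topics under general misspecification of both priors (Theorem 3.1). The hyperparameters may be fixed or learned, and no upper bound on the number of topics is required. Documents may be much shorter than the vocabulary, and the topics themselves need not be identifiable.

The result gives two sharp thresholds (Corollary 3.1). Between them, the evidence is consistent however wrong the priors are. One threshold is crossed by having too many documents, and the other by having too many words. Section 4 shows that both can be finite for standard distributions.

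### 1.2 Notation

The corpus is an $M\times V$ count matrix $Y$ with row sums $N$. We write
$$n=\frac{MN}{M+V},\qquad m=\min(M,V),\qquad \lambda=\tfrac12\log n,\qquad S=M+V+m\log n .$$
All limits are along sequences with $m\to\infty$ and $n\to\infty$. Positive constants $c,C$ do not depend on $M,V,N$.

Let $\Delta_k$ be the probability simplex in $\mathbb R^k$. Let $\Gamma_k(\eta)$ be the law of $k$ independent Gamma variables with shape and rate $\eta$. A random vector inside a relative entropy $\mathrm{KL}$ stands for its law.

Fix $a\in(0,1]$. The fitted model with $k$ topics is as follows.

1. Draw $\alpha$ and $\eta$ independently from fixed hyperpriors with compact supports $H_k\subset[a,1/a]^k$ and $H\subset[a,1/a]$. Point masses are allowed.
2. For $l=1,\dots,k$, draw a topic $\beta_l\in\Delta_V$ from the symmetric Dirichlet law with parameter $\eta$.
3. For $d=1,\dots,M$, draw $\theta_d\sim\mathrm{Dir}(\alpha)$ and $Y_d\sim\mathrm{Mult}(N,\theta_d\beta)$.

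We put $b=V\beta$ and $|\alpha|=\sum_l\alpha_l$. The prior of $(\theta,b)$ is $\Pi_k$. The evidence $Q_k(Y)$ is the marginal probability of $Y$.

The candidate values of $k$ are either all positive integers or $1,\dots,k_{\max}$ with $k_{\max}\ge K$. They have fixed prior probabilities $\pi_k>0$, so that $\Pr(k\mid Y)\propto\pi_kQ_k(Y)$.

## 2 Proposed Approach

The true corpus has a fixed number $K\ge2$ of topics. Each document has a row vector $x_d\sim\mu$ in $\Delta_K$. Each word has a column vector $y_v\sim\nu$ in $\mathbb R_+^K$, scaled so that $\mathbb E\,y_v=\mathbf 1$. These vectors are independent, and document $d$ consists of $N$ independent words with probabilities
$$p^*_{dv}=\frac{x_dy_v}{\sum_u x_dy_u}.$$

This is an exact $K$-topic model. With $s^*=V^{-1}\sum_vy_v$ we have $Vp^*=\theta^*b^*$, where
$$b^*_v=\mathrm{diag}(s^*)^{-1}y_v,\qquad \theta^*_d=\frac{x_d\,\mathrm{diag}(s^*)}{x_ds^*},$$
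and $s^*\to\mathbf 1$ in probability. We write $P$ for the marginal law of $Y$.

**Assumption 1.** The laws $\mu$ and $\nu$ have densities with finite differential entropies $h(\mu)$ and $h(\nu)$.

Equivalently, $\mathrm{KL}(\mu\|\mathrm{Dir}(\mathbf 1))$ and $\mathrm{KL}(\nu\|\Gamma_K(1))$ are finite. If a vector $\zeta$ has finite relative entropy from a Dirichlet law or a product of Gamma laws, then
$$\mathbb E|\zeta|<\infty,\qquad \mathbb E\bigl|\log|z\cdot\zeta|\bigr|<\infty\quad(z\ne0).\tag{1}$$
Indeed, both quantities have exponential moments under the reference law, and the Donsker–Varadhan inequality applies. In particular, the relative entropy remains finite for all parameters of the reference law and is continuous in them.

### 2.1 Cost of Misspecification

Define
$$\mathcal Z_k=\{Z\in\mathbb R^{k\times K}:Z\mathbf 1=\mathbf 1,\ Zy\ge0\ \ \nu\text{-a.s.}\},$$
$$\mathcal W_k=\{W\in\mathbb R^{K\times k}:W\mathbf 1=\mathbf 1,\ xW\ge0\ \ \mu\text{-a.s.}\}.$$
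Both sets are compact. Every row $z$ of $Z$ satisfies $\mathbb E|zy|=1$, every column $w$ of $W$ satisfies $\mathbb E|xw|\le1$, and these expectations are norms. For $k\ge K$ let
$$A_k=\min_{\alpha\in H_k,\ Z\in\mathcal Z_k}\mathrm{KL}(\mu\,\|\,\theta_1Z),\qquad \theta_1\sim\mathrm{Dir}(\alpha),$$
$$B_k=\min_{\eta\in H,\ W\in\mathcal W_k}\mathrm{KL}(\nu\,\|\,Wg),\qquad g\sim\Gamma_k(\eta).$$

The minima are attained because relative entropy is jointly lower semicontinuous under weak convergence. Repeating rows of the identity shows that $A_k$ is finite. Appending zero columns shows that $B_k$ is finite and nonincreasing.

**Geometric interpretation:** If $k=K$ and $\alpha=\mathbf 1$, then $\theta_1Z$ is uniform on the simplex spanned by the rows of $Z$. Hence
$$A_K=\min\{\log\mathrm{vol}(\mathrm{conv}\,Z):Z\in\mathcal Z_K,\ \mathrm{conv}\,Z\supset\mathrm{supp}\,\mu\}-h(\mu).\tag{2}$$
This is the population form of the program of Jang and Hero (2019).

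For $k>K$, the fitted topics $Zb^*$ form a simplex flattened into the plane of the true topics. The density at a document is proportional to the volume of the slice of $\Delta_k$ above it, as in the spline construction of Curry and Schoenberg (1966). This density can fit $\mu$ better than any uniform one.

The constant $B_k$ describes the transposed mechanism. There, each true topic is assembled from several fitted topics in order to fit $\nu$ better.

## 3 Counting Topics by Marginal Likelihood

Assume that the limits
$$\rho=\lim\frac{2M}{V\log n},\qquad \rho'=\lim\frac{2V}{M\log n}$$
exist in $[0,\infty]$. At most one of them is nonzero.

**Theorem 3.1.** *Under Assumption 1, the following hold in $P$-probability.*

1. *If $\rho,\rho'<\infty$, the posterior probability tends to one that $k$ minimizes*
$$\Psi(k)=k+\rho A_k+\rho'B_k$$
*over the candidates $k\ge K$.*
2. *If $\rho=\infty$, then $\Pr(k\mid Y)\to0$ for every $k$ that is not a minimizer of $A_k$ over the candidates $k\ge K$. If $\rho'=\infty$, the same holds with $B_k$.*

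Define $\rho_c,\rho_c'\in(0,\infty]$ by the following suprema over candidates:
$$\frac1{\rho_c}=\sup_{k>K}\frac{(A_K-A_k)_+}{k-K},\qquad \frac1{\rho'_c}=\sup_{k>K}\frac{(B_K-B_k)_+}{k-K}.$$
Note that $\rho_c\ge1/A_K$ and $\rho_c'\ge1/B_K$. Comparing each $k$ with $K$ in the theorem gives the window.

**Corollary 3.1.** *If $\rho<\rho_c$ and $\rho'<\rho_c'$, then $\Pr(K\mid Y)\to1$. If $\rho>\rho_c$ or $\rho'>\rho'_c$, then $\Pr(k>K\mid Y)\to1$.*

The proof estimates $L_k=\log\bigl(P(Y)/Q_k(Y)\bigr)$ to within $o(S)$.

### 3.1 Upper Bound on the Evidence

For a matrix with $M$ rows, such as $\theta$, let $\|\cdot\|_1$ be the sum of its absolute entries divided by $M$, and let $\mathrm{emp}(\cdot)$ be the empirical law of its rows. For a matrix with $V$ columns, such as $b$, we divide by $V$ and use the columns. Distances between such matrices are measured in $\|\cdot\|_1$.

We write $d_{BL}$ for the bounded Lipschitz distance between laws. For $M\times V$ matrices we use a form of the cut norm (Frieze and Kannan, 1999),
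$$\|X\|_\square=\max_{u\in[-1,1]^M,\ w\in[-1,1]^V}\frac{u^TXw}{MV}.$$

Call $\theta$ *$\tau$-spread* if $\|\theta z\|_1\ge\tau|z|_\infty$ for all $z$. By the Hahn–Banach theorem there is then a matrix $U$, with entries bounded by $1/\tau$, such that $U\theta/M=I$. Likewise, $b$ is $\tau$-spread if $\|zb\|_1\ge\tau|z|_\infty$ for all $z$, and then $bU/V=I$ for such a $U$.

Call a $K$-topic parameter $(\theta^*,b^*)$ *typical* if
$$d_{BL}(\mathrm{emp}(\theta^*),\mu)+d_{BL}(\mathrm{emp}(b^*),\nu)\le\omega.$$
Here $\omega\to0$ is chosen so slowly that the true parameter is typical with probability tending to one.

The functions $\mathbb E\min(1,|xz|)$ and $\mathbb E\min(1,|zy|)$ are continuous and positive on the unit sphere. Hence both factors of every typical pair are eventually $c$-spread. Their two inverses map $\theta^*b^*$ to $I_K$, and they map any matrix of smaller rank to a singular matrix. Therefore
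$$\|X-\theta^*b^*\|_\square\ge c\quad\text{whenever }\mathrm{rank}\,X<K.\tag{3}$$

Put $\varepsilon=n^{-1/2}\log n$ and
$$\mathcal S_k=\{(\theta,b):\|\theta b-\theta^*b^*\|_\square\le2\varepsilon\text{ for some typical }(\theta^*,b^*)\}.$$

**Lemma 3.1.** *There is an event $E$ with $P(E)\to1$ such that eventually, for all $k$,*
$$\mathbb E_P\bigl[1_E\,e^{-L_k}\bigr]\le\Pi_k(\mathcal S_k)+e^{-(M+V)(\log n)^2/3}.$$

In words, the evidence is limited by the prior probability of imitating the truth. The argument is the testing method of Schwartz (1965).

*Proof.* Let $Y$ be drawn from any parameter $(\theta,b)$. For sign vectors $u,w$, the quantity $u^TYw/(MN)$ is an average of $MN$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give
$$\Pr\bigl(\|(V/N)Y-\theta b\|_\square>\varepsilon\bigr)\le2^{M+V}e^{-MN\varepsilon^2/2}\le e^{-(M+V)(\log n)^2/3}.$$
Let $E$ be the event that $(V/N)Y$ is within $\varepsilon$ of some typical product in cut norm. Then $P(E)\to1$. A parameter outside $\mathcal S_k$ can produce $E$ only through the displayed deviation. Finally, $\mathbb E_P[1_Ee^{-L_k}]\le Q_k(E)$. ∎

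**Gamma representation:** We now condition on $\alpha$ and $\eta$. All bounds will be uniform in them. Take independent $R_d\sim\mathrm{Gamma}(|\alpha|,1)$ and $s_l\sim\mathrm{Gamma}(\eta V,\eta V)$, independent of $(\theta,b)$. Then $\mathrm{diag}(R)\theta$ and $\mathrm{diag}(s)b$ have independent Gamma entries, and
$$\Pr\bigl(|\alpha|\le R_d\le2|\alpha|\ \ \forall d\bigr)\ge c^M,\qquad \Pr\bigl(1\le s_l\le1+1/n\bigr)\ge c/n.\tag{4}$$
By independence, we may impose the first restriction on any event about $\theta$ at the cost of a factor $n^{o(M)}$. We may impose the second on a fixed number of rows of $b$ at the cost of a factor $n^{O(1)}$.

The next two lemmas are proved in the appendix.

**Lemma 3.2.** *Fix integers $r\le j\le k$ and numbers $\gamma\in(0,1/10]$, $\kappa\in(0,1/2]$. Let $p\to\infty$ and $t=n^{-\kappa+o(1)}$. Let $G$ be a $p\times k$ matrix of independent Gamma variables with shapes and rates in $[a,1/a]$, and let $F$ be deterministic. Consider the event that*

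- *$\|G+F\|_1\le n$, and $G+F$ is within $t$ of a matrix of rank at most $r$;*
- *if $j>r$, at least $j$ columns of $G$ have at most $\gamma p$ entries below $an^{-\gamma}$.*

*Uniformly in $F$, its probability is at most*
$$n^{-p(1-2\gamma)\left[(\kappa-\gamma)(j-r)+a\kappa(k-j)\right]+o(p)}.$$

**Lemma 3.3.** *Fix $k\ge K$ and let $\omega'\to0$. Then*
$$\Pi_k\bigl(d_{BL}(\mathrm{emp}(\theta Z),\mu)\le\omega'\text{ for some }Z\in\mathcal Z_k\bigr)\le e^{-MA_k+o(S)},$$
$$\Pi_k\bigl(d_{BL}(\mathrm{emp}(Wb),\nu)\le\omega'\text{ for some }W\in\mathcal W_k\bigr)\le e^{-VB_k+o(S)}.$$

**Proposition 3.1.** *Fix $k\ge K$. Then $-\log\Pi_k(\mathcal S_k)$ is at least*

- *(a) $MA_k+V\lambda(k-K)-o(S)$, if $M/V\to\infty$;*
- *(b) $\min_{K\le j\le k}\{VB_j+M\lambda(j-K+a(k-j))\}-o(S)$, if $V/M\to\infty$;*
- *(c) $cS$, if $M\asymp V$ and $k>K$.*

*Proof.* Fix $\gamma\in(0,1/10]$ and put $\tau=n^{-\gamma}$. Call a column of $\theta$, or a row of $b$, *full* if at most a fraction $\gamma$ of its entries lie below $\tau$.

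A matrix that is not $\tau$-spread is within $\tau$ of rank $k-1$. So (4) and Lemma 3.2, with $\kappa=\gamma$ and $j=r=k-1$, give
$$\Pi_k(\theta\text{ not }\tau\text{-spread})\le n^{-a\gamma M/2},\qquad \Pi_k(b\text{ not }\tau\text{-spread})\le n^{-a\gamma V/2}.\tag{5}$$
With $\kappa=1/2-\gamma$ and $r=K$ they give
$$\Pi_k\bigl(\theta\text{ is within }2k\varepsilon/\tau\text{ of rank}\le K\text{ and has at least }j\text{ full columns}\bigr)\le e^{-M\lambda[j-K+a(k-j)-C\gamma]},\tag{6}$$
where $C$ does not depend on $\gamma$. The same bound holds for the rows of $b$, with $V$ in place of $M$. When $j=K$, fullness is not needed.

(a) Let $(\theta,b)\in\mathcal S_k$ with $\theta$ $\tau$-spread. Take $U$ with $U\theta/M=I$ and put $Z=U\theta^*/M$. Since $b-Zb^*=U(\theta b-\theta^*b^*)/M$,
$$\|b-Zb^*\|_1\le2k\varepsilon/\tau.\tag{7}$$
The rows of $b$ have norm one and $b^*$ is $c$-spread, so $Z$ is bounded. By (7), $\|(\theta Z-\theta^*)b^*\|_\square\le C\varepsilon/\tau$. Applying the inverse of $b^*$ gives $\|\theta Z-\theta^*\|_1\le C\varepsilon/\tau\to0$.

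Consider any sequence of such points along which $Z\to Z_\infty$. Averaging over words in (7) gives $Z_\infty\mathbf 1=\mathbf 1$. Also, $\mathrm{emp}(b)$ converges to the law of $Z_\infty y$, so $Z_\infty\in\mathcal Z_k$. No coordinate of $Z_\infty y$ has an atom at zero, so all rows of $b$ are eventually full.

By compactness, the following therefore hold uniformly over such points:

- $d_{BL}(\mathrm{emp}(\theta Z'),\mu)=o(1)$ for some $Z'\in\mathcal Z_k$;
- $b$ is within $2k\varepsilon/\tau$ of rank at most $K$, and all its rows are full.

The first event concerns only $\theta$ and the second only $b$. Independence, Lemma 3.3, (5) and (6) give
$$\Pi_k(\mathcal S_k)\le n^{-a\gamma M/2}+e^{-MA_k-V\lambda(k-K-C\gamma)+o(S)}.$$
The first term is negligible because $M\log n/S\to\infty$. Let $\gamma\downarrow0$.

(b) Let $(\theta,b)\in\mathcal S_k$ with $b$ $\tau$-spread. Take $U$ with $bU/V=I$ and put $W=b^*U/V$. The transposed argument shows that $W$ is bounded and that
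$$\|\theta-\theta^*W\|_1\le2k\varepsilon/\tau,\qquad\|Wb-b^*\|_1\le C\varepsilon/\tau.$$

Let $J$ be the set of full columns of $\theta$, and let $j=|J|$. Along a sequence with $J$ fixed and $W\to W_\infty$, the law $\mathrm{emp}(\theta)$ converges to that of $xW_\infty$. Thus $xW_\infty\in\Delta_k$ almost surely, which gives $W_\infty\in\mathcal W_k$. A nonzero column of $W_\infty$ yields a coordinate with no atom at zero, so the columns outside $J$ vanish.

Hence, uniformly, $d_{BL}(\mathrm{emp}(W'b_J),\nu)=o(1)$ for some $W'\in\mathcal W_j$, where $b_J$ consists of the rows in $J$. This forces $j\ge K$, since $\nu$ stays a fixed distance from all laws on proper subspaces. Summing over $J$,
$$\Pi_k(\mathcal S_k)\le n^{-a\gamma V/2}+2^k\max_{K\le j\le k}e^{-VB_j-M\lambda[j-K+a(k-j)-C\gamma]+o(S)}.$$
We conclude as in (a).

(c) Either $\theta$ is not $\tau$-spread or (7) holds. For small $\gamma$, (5) and (6) with $j=K$ bound the two probabilities by $n^{-cM}$ and $n^{-cV}$. ∎

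### 3.2 Lower Bound on the Evidence

We use the relative entropy bound for Bayes mixtures (see Barron, 1998), with a coupling that follows the geometry of Section 2.1.

**Proposition 3.2.** *Fix $k\ge K$.*

- *(a) If $V=O(M)$, then $\mathbb E_PL_k\le MA_k+V\lambda(k-K)+o(S)$.*
- *(b) If $M=O(V)$ and $B_k$ is attained by a matrix with no zero column, then $\mathbb E_PL_k\le VB_k+M\lambda(k-K)+o(S)$.*

*Proof.* We first reparametrize the fitted model. Put $g=\mathrm{diag}(s)b$, so that $s=V^{-1}\sum_vg_v$. Let $\vartheta_d\in\Delta_k$ be proportional to $\theta_d\,\mathrm{diag}(s)^{-1}$. The word probabilities of document $d$ are then proportional to $\vartheta_dg_v$.

Given the hyperparameters, the columns $g_v$ are independent with law $\Gamma_k(\eta)$. Given also $g$, the rows $\vartheta_d$ are independent with density $\prod_l(s_l/\vartheta_ds)^{\alpha_l}$ relative to $\mathrm{Dir}(\alpha)$. The logarithm of this density is bounded in absolute value by $C\max_l|\log s_l|$.

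Put $\sigma=n^{-1/2}/\log n$. Under the true law we shall construct $\vartheta_d$ from $x_d$ and $g_v$ from $y_v$, each with its own independent randomness, so that
$$c_d\le\frac{\vartheta_dg_v}{x_dy_v}\le c_d(1+\sigma)\quad\text{for some }c_d>0.\tag{8}$$
The true and fitted word probabilities then agree within a factor $1+\sigma$. Their relative entropy is at most $\sigma^2$ per word, by the chi-square bound.

Draw the hyperparameters from the hyperprior conditioned on a small fixed neighborhood of an optimizer. Data processing, the chain rule and convexity of relative entropy give
$$\begin{aligned}\mathrm{KL}(P\|Q_k)\le{}&O(1)+M\sup_\alpha\mathrm{KL}(\vartheta_1\|\mathrm{Dir}(\alpha))+V\sup_\eta\mathrm{KL}(g_1\|\Gamma_k(\eta))\\&+CM\,\mathbb E\max_l|\log s_l|+MN\sigma^2,\end{aligned}\tag{9}$$
with suprema over that neighborhood. The last term is $o(S)$.

Both constructions use the following *thickening*. Let $\zeta\in\mathbb R_+^K$ have finite relative entropy from $\Gamma_K(1)$. Let $T$ be a $k\times K$ matrix of rank $K$, with no zero row, such that $T\zeta\ge0$ almost surely. Choose an invertible $K\times K$ submatrix $T_0$. Multiply each of the other $k-K$ coordinates of $T\zeta$ by an independent uniform variable on $[1,1+\sigma]$. The result has entropy
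$$h(\zeta)+\log|\det T_0|+\sum_{\text{other rows }l}\mathbb E\log(\sigma T_l\zeta).$$
By (1), its relative entropy from any product of Gamma laws with parameters in $[a,1/a]$ is
$$(k-K)\log(1/\sigma)+O(1)=(k-K+o(1))\lambda.\tag{10}$$

(a) Let $(\alpha^\circ,Z)$ attain $A_k$. Since $A_k$ is finite, $Z$ has rank $K$. Draw $\vartheta_d$ from $\mathrm{Dir}(\alpha^\circ)$ conditioned on $\vartheta_dZ=x_d$. Then $\mathrm{KL}(\vartheta_1\|\mathrm{Dir}(\alpha^\circ))=A_k$. Let $g_v$ be the thickening of $Zy_v$. All terms of $\vartheta_dZy_v$ are nonnegative, so (8) holds.

Each $s_l$ is within a factor $1+\sigma$ of $\bar s_l=V^{-1}\sum_vZ_ly_v$, which tends to one in probability. Moreover,
$$V^{-1}\sum_v\log(Z_ly_v)\le\log\bar s_l\le\bar s_l,$$
and both bounds are uniformly integrable by (1). Hence $\mathbb E|\log s_l|\to0$. Insert (10) into (9), and then shrink the neighborhood of $\alpha^\circ$.

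(b) Let $(\eta^\circ,W)$ attain $B_k$ with no zero column. Again $W$ has rank $K$. Draw $g_v$ from $\Gamma_k(\eta^\circ)$ conditioned on $Wg_v=y_v$, so that $\mathrm{KL}(g_1\|\Gamma_k(\eta^\circ))=B_k$.

Let $\zeta$ be $x_d^T$ times an independent $\mathrm{Gamma}(K,1)$ variable. Its relative entropy from $\Gamma_K(1)$ equals $\mathrm{KL}(\mu\|\mathrm{Dir}(\mathbf 1))$. Let $\vartheta_d$ be the thickening of $W^T\zeta$, normalized to sum to one. Then (8) holds, and (10) bounds $\mathrm{KL}(\vartheta_1\|\mathrm{Dir}(\alpha))$ by data processing.

The two-sided bound used in (a) now gives $\mathbb E|\log s_l|=O(1)$. This suffices because $M=o(S)$. Apply (9) and shrink the neighborhood of $\eta^\circ$. ∎

### 3.3 Convergence

One more estimate, proved in the appendix, controls unbounded $k$.

**Lemma 3.4.** *Let $\rho,\rho'<\infty$. If $M/V$ tends to $0$ or $\infty$, then for every $C_0$ there is $k_0$ such that eventually $\sup_{k>k_0}\Pi_k(\mathcal S_k)\le n^{-C_0m}$. If $M\asymp V$, this holds for some $C_0>0$ and some $k_0$.*

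*Proof of Theorem 3.1.* By passing to subsequences, we may assume that $M/V$ converges in $[0,\infty]$.

Lemma 3.1 and Markov's inequality turn the bounds of Proposition 3.1 into lower bounds on $L_k$, up to $o_P(S)$. For $k<K$ the set $\mathcal S_k$ is eventually empty by (3), so $L_k/S\to\infty$ in probability.

Matching bounds determine $L_k$. Suppose $0\le\ell=O(S)$, $L_k\ge\ell-o_P(S)$ and $\mathbb EL_k\le\ell+o(S)$. Since $P(L_k<-t)\le e^{-t}$, we have $\mathbb E(\ell-L_k)_+=o(S)$. It follows that $\mathbb E|L_k-\ell|=o(S)$.

*Case $M/V\to\infty$.* Parts (a) of the two propositions give, for every fixed $k\ge K$,
$$L_k=MA_k+V\lambda(k-K)+o_P(S).$$
If $\rho<\infty$, this equals $m\lambda(\Psi(k)-K+o_P(1))$. If $\rho=\infty$, it equals $M(A_k+o_P(1))$.

*Case $V/M\to\infty$.* First let $\rho'<\infty$, and let $k^*$ minimize $\Psi$. A matrix attaining $B_{k^*}$ has no zero column. Otherwise $k^*>K$, because the matrix has rank $K$, and deleting the column would give $\Psi(k^*-1)<\Psi(k^*)$. Proposition 3.1(b) gives
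$$L_k\ge m\lambda\Bigl(\min_{K\le j\le k}\{\Psi(j)+a(k-j)\}-K-o_P(1)\Bigr).$$
The inner minimum equals $\Psi(k^*)$ if $k$ minimizes $\Psi$, and is strictly larger otherwise. By Proposition 3.2(b), the bound is an equality at $k^*$.

Now let $\rho'=\infty$. Since $B_k$ is nonincreasing, $L_k\ge V(B_k-o_P(1))$. If $B_j<B_k$ for some candidate $j$, delete the zero columns of an optimizer for $B_j$. This gives a candidate $j'$ with $B_{j'}=B_j$ and $L_{j'}=V(B_j+o_P(1))$.

*Case $M\asymp V$.* Here $\Psi(k)=k$. Proposition 3.2(a) gives $L_K=o_P(S)$. Proposition 3.1(c) gives $L_k\ge cS-o_P(S)$ for $k>K$.

In each case, every fixed $k$ excluded by the theorem has vanishing posterior odds against some other candidate. This proves part 2, and it proves part 1 for finitely many candidates.

For infinitely many candidates, Lemmas 3.1 and 3.4 give
$$\sum_{k>k_0}\pi_ke^{-L_k}=O_P(n^{-C_0m}),\qquad\text{whereas}\qquad L_K=m\lambda(\Psi(K)-K+o_P(1)).$$
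Choose $C_0>(\Psi(K)-K)/2$. When $M\asymp V$, any positive $C_0$ has this property. The posterior mass of $\{k>k_0\}$ then vanishes. ∎

**Remark:** A prior that depends on the size of the corpus restores consistency for every shape. Take $\pi_k\propto n^{-k(M+V)}$. Proposition 3.2 gives $L_K=o_P((M+V)\log n)$. The values $k>K$ are then excluded because $\mathbb E_Pe^{-L_k}\le1$, and the values $k<K$ by Lemma 3.1 and (3).

## 4 Comparison of Priors

We now examine when the thresholds are finite. All positive integers are candidates in this section.

### 4.1 Flat Prior

The flat prior on proportions corresponds to volume minimization.

**Proposition 4.1.** *Let $H_k=\{\mathbf 1\}$ for all $k$, and let $\mu=\mathrm{Dir}(\alpha^*\mathbf 1)$. If $\alpha^*\le1$, then $\rho_c=\infty$. If $\alpha^*\ge2$, then $\rho_c<\infty$.*

*Proof.* By (2), $A_K=\mathrm{KL}(\mu\|\mathrm{Dir}(\mathbf 1))$.

Let $\alpha^*\le1$, and let $f$ be the density attaining $A_k$. It is log-concave, being the density of a linear image of the uniform law on a simplex. Letac and Piccioni (2018) show that the expectation of a convex function under $\mathrm{Dir}(t\mathbf 1)$ is nonincreasing in $t$. Approximating $-\log f$ from below by finite convex functions, we obtain
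$$\mathbb E_\mu(-\log f)\ge\mathbb E_{\mathrm{Dir}(\mathbf 1)}(-\log f)\ge\log\mathrm{vol}(\Delta_K).$$
Thus $A_k\ge A_K$.

Let $\alpha^*\ge2$. Using each true topic twice gives $A_{2K}\le\mathrm{KL}(\mu\|\mathrm{Dir}(2\cdot\mathbf 1))$. This is less than $A_K$, because $t\mapsto\mathrm{KL}(\mu\|\mathrm{Dir}(t\mathbf 1))$ is strictly convex with minimum at $\alpha^*$. ∎

Jang and Hero (2019) simulate proportions with $K=3$ and $\alpha^*\in\{0.1,3,5\}$, so their examples include both cases. For $\alpha^*=3$,
$$A_3=\log2520-\tfrac{1023}{140}\approx0.525,\qquad A_6\le\log42-\tfrac{1023}{280}\approx0.084.$$
The asymptotic threshold for $M$ therefore lies between $0.95\,V\log n$ and $3.41\,V\log n$.

### 4.2 Learned Hyperparameters

A common response to a poor prior is to learn its parameters (Wallach et al., 2009). This need not remove either threshold. Write $x(j)$ and $y(j)$ for the coordinates of $x\sim\mu$ and $y\sim\nu$.

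**Proposition 4.2.** *Let $\mathrm{supp}\,\mu=\Delta_K$ and $\mathrm{supp}\,\nu=\mathbb R_+^K$.*

- *(a) Suppose $A_K$ is attained at some $\alpha\in(0,1]^K$, and $H_{K+1}$ contains a vector obtained by splitting one coordinate of $\alpha$ into two parts. If $\mathbb E[1/x(j)]<\infty$ for all $j$, then $A_{K+1}<A_K$.*
- *(b) If $H\subset(0,1]$ and $\mathbb E[1/y(1)]<\infty$, then $B_{K+1}<B_K$.*

The support and moment conditions hold for the logistic normal proportions of the correlated topic model (Blei and Lafferty, 2006) and for lognormal word weights.

*Proof.* The support conditions make all admissible matrices stochastic. For $k=K$, only permutations give finite relative entropy.

Let $\xi$ be a Beta or Gamma variable, and let $u>0$ be independent of it with $\mathbb E[1/u]<\infty$. For $q>0$, Jensen's inequality gives
$$\log\mathbb E_\xi\bigl[e^{qt\xi}1_{\{t\xi<u\}}\bigr]\ge\log\Pr\nolimits_\xi(\xi<u/t)+qt\,\mathbb E_\xi[\xi\mid\xi<u/t].$$
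The function $-r\log\Pr(\xi<r)$ is bounded and vanishes as $r\to\infty$. After division by $t$, the first term therefore tends to zero and is dominated by $C/u$. Hence
$$\mathbb E_u\log\mathbb E_\xi\bigl[e^{qt\xi}1_{\{t\xi<u\}}\bigr]\ge qt\,\mathbb E\xi-o(t)\qquad(t\downarrow0).\tag{11}$$

(a) Relabel so that the optimal permutation is the identity. Split topic $i$, and move one part to $(1-t)e_i+te_j$ with $j\ne i$. That part's share $\xi$ of topic $i$ is a Beta variable, independent of the unsplit proportions. The new density divided by that of $\mathrm{Dir}(\alpha)$ is
$$\mathbb E_\xi\left[(1-t\xi)^{-\alpha_i}\Bigl(1-\frac{t\xi\,x(i)}{(1-t\xi)x(j)}\Bigr)^{\alpha_j-1}\right],$$
where the integrand is zero unless the last bracket is positive. Since $\alpha_j\le1$, this is at least $\mathbb E_\xi[e^{\alpha_it\xi}1_{\{t\xi<x(j)\}}]$. By (11), the relative entropy decreases for small $t$.

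(b) Let $\eta$ attain $B_K$. Replace the first Gamma coordinate $g(1)$ by $(1-t)g(1)+t\xi$, where $\xi$ is the Gamma weight of a new topic. The new density divided by the old one is at least
$$(1-t)^{-\eta}\,e^{-\eta t\,y(1)/(1-t)}\ \mathbb E_\xi\bigl[e^{\eta t\xi}1_{\{t\xi<y(1)\}}\bigr].$$
Since $\mathbb E\,y(1)=1$, the first two factors have expected logarithm $O(t^2)$. Apply (11). ∎

### 4.3 Smoothed Topics

An arbitrarily small uniform background can make the selected number diverge.

**Proposition 4.3.** *Let $\nu$ be the law of $t\mathbf 1+(1-t)g$, where $0<t<1$, $g\sim\Gamma_K(\eta)$ and $\eta\in H$. If $V/(M\log n)\to\infty$, then $\Pr(k\le k_0\mid Y)\to0$ for every $k_0$.*

*Proof.* By Theorem 3.1 it suffices to show that $B_k>0$ and $B_k\to0$. Positivity holds because every linear image of $\Gamma_k$ has the origin in its support, while $\nu$ does not.

For $t/2<t'<t$, let $W$ consist of $(1-t')I$ followed by $r$ columns equal to $(t'/r)\mathbf 1$. The fitted law is that of $(1-t')g+u\mathbf 1$, where $u$ is independent of $g$ and tends to $t'$ in probability as $r\to\infty$. With $J=[2t'-t,\,t]$, convexity gives
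$$B_{K+r}\le-\log\Pr(u\in J)+\sup_{u_0\in J}\mathrm{KL}\bigl(\nu\,\|\,(1-t')g+u_0\mathbf 1\bigr).$$
The first term vanishes as $r\to\infty$. The second vanishes as $t'\uparrow t$, by the form of the Gamma density and the integrability of $\log g(1)$. ∎

## 5 Discussion

When one dimension of the corpus dominates, a surplus topic that is in use costs $\frac12\log n$ for each item on the short side. It can earn a constant for each item on the long side, by repairing the shape of a wrong prior. The evidence counts topics correctly as long as the cost exceeds the gain. This accounts for both the consistency suggested by singular learning theory and the overfitting known for misspecified mixtures.

Several questions remain. The results are asymptotic and concern the exact evidence, so they do not cover variational approximations. The leading-order calculation does not break ties at the thresholds. Assumption 1 excludes a positive fraction of exact zeros, such as anchor words, which may change the cost of a surplus topic. It would also be useful to know how fast the selected number grows when it diverges.

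## A Prior Analysis

### A.1 Proof of Lemma 3.2

A matrix of rank at most $r$ has $r$ columns of which all others are combinations with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume among its columns, apply Cramer's rule, and pad the basis if necessary.

Apply this to the matrix approximating $G+F$, and round the coefficients to multiples of $n^{-2}$. Since $\|G+F\|_1\le n$, each of the $k-r$ remaining columns of $G+F$ is within $2t$ of the rounded combination of its chosen columns. By Markov's inequality, all but $\gamma p$ of its entries are within $2t/\gamma$ of that combination. At least $j-r$ of these remaining columns also satisfy the second condition of the lemma.

The chosen columns, the rounded coefficients and the sets of exceptional entries can be specified in $C^pn^C=n^{o(p)}$ ways. Fix one specification and condition on the chosen columns. The other entries are independent, and each nonexceptional one must fall in a given interval of length $4t/\gamma$.

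This has probability at most $C(t/\gamma)^a$, because the shapes are at least $a$. If the entry must also be at least $an^{-\gamma}$, the density there is at most $Cn^\gamma$, so the probability is at most $Ctn^\gamma/\gamma$.

Use the second bound for $j-r$ columns and the first for the other $k-j$. Each column has at least $(1-2\gamma)p$ nonexceptional entries, and multiplying proves the lemma. ∎

### A.2 Proof of Lemma 3.3

We use the following inequality of Csiszár (1984). If $\hat q$ is the empirical law of $p$ independent draws from $q$, then for any law $q_0$,
$$\Pr\bigl(d_{BL}(\hat q,q_0)\le\delta\bigr)\le\exp\Bigl(-p\inf_{d_{BL}(q',q_0)\le\delta}\mathrm{KL}(q'\|q)\Bigr).\tag{12}$$
To verify it, condition on the event. The common marginal $q'$ of the draws is the conditional mean of $\hat q$, so it lies in the ball. Superadditivity of relative entropy gives $-\log\Pr\ge p\,\mathrm{KL}(q'\|q)$.

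For the first bound, replace $Z$ by a point of a $1/M$-net of $\mathcal Z_k$, which has $M^{O(1)}$ points. This changes the distance by $o(1)$. Apply (12) with $q$ the law of $\theta_1Z$ and $q_0=\mu$. By compactness and joint lower semicontinuity, the infimum over $\alpha$, $Z$ and $q'$ is at least $A_k-o(1)$.

For the second bound, use (4) to replace $b$ by $\mathrm{diag}(s)b$, whose columns are independent with law $\Gamma_k(\eta)$. This changes the distance by $O(1/n)$ and costs a factor $n^{O(1)}=e^{o(S)}$. Then argue in the same way with a $1/V$-net of $\mathcal W_k$. ∎

### A.3 Proof of Lemma 3.4

Fix $k_0>K$, $\gamma=1/10$ and $\tau=n^{-\gamma}$.

First let $k_0<k\le(\log n)^3$, so that $|\alpha|=n^{o(1)}$. Split $\theta=(\theta^\circ,\theta')$ after its first $k_0$ columns, and split the rows of $b$ into $b^\circ$ and $b'$ in the same way. The bounds (5) hold for $\theta^\circ$ and $b^\circ$, uniformly in this range of $k$, by the same proof.

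Suppose $V=O(M)$ and $\theta^\circ$ is $\tau$-spread, with $U\theta^\circ/M=I$. On $\mathcal S_k$ the matrix
$$U\theta b/M=b^\circ+U\theta'b'/M$$
has norm at most $k_0/\tau$ and is within $2k_0\varepsilon/\tau$ of rank at most $K$. Condition on $\theta$ and $b'$. Then (4) and Lemma 3.2, with $j=r=K$ and $\kappa=2/5$, give
$$\Pi_k(\mathcal S_k)\le n^{-aM/20}+n^{-a(k_0-K)V/4}.$$

Suppose instead that $V/M\to\infty$ and $b^\circ$ is $\tau$-spread, with $b^\circ U/V=I$. Now $\theta^\circ+\theta'b'U/V$ has the same two properties. Multiply its rows by $R_d\in[|\alpha|,2|\alpha|]$ as in (4). The Gamma matrix $\mathrm{diag}(R)\theta^\circ$ is independent of $\mathrm{diag}(R)\theta'$ and $b$, so Lemma 3.2 gives
$$\Pi_k(\mathcal S_k)\le n^{-aV/20}+n^{-a(k_0-K)M/4}.$$
These two bounds prove the claims for $k\le(\log n)^3$.

Now let $k>(\log n)^3$, and put $\bar\theta=\alpha/|\alpha|$. The matrix $\mathbf 1\bar\theta b$ has rank one. By (3), $\|(\theta-\mathbf 1\bar\theta)b\|_\square\ge c$ on $\mathcal S_k$.

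Condition on $b$ and fix sign vectors $u,w$. The corresponding bilinear form is
$$M^{-1}\sum_du_d(\theta_d-\bar\theta)z,\qquad z=bw/V\in[-1,1]^k.$$
The moment generating function of $(\theta_d-\bar\theta)z$ is convex in $z$, so it is largest at a sign vector. There $\theta_dz$ is either constant or equal to $2\xi-1$, with $\xi$ a Beta variable whose parameters sum to $|\alpha|$.

Such a $\xi$ is sub-Gaussian with variance proxy $1/(4|\alpha|+4)$ (Marchal and Arbel, 2017). Since $|\alpha|\ge ak$, a union bound gives
$$\Pi_k(\mathcal S_k)\le2^{M+V}e^{-cMk}.$$
Because $\rho'<\infty$, we have $M+V=O(M\log n)$. The right side is therefore eventually smaller than $n^{-C_0m}$ for every $C_0$. ∎
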